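# Encoding Nondeterministic Fuzzy Tree Automata With a Nearly Optimal Number of Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rules are usually injected into a recursive neural network at a cost of at least one weight each, and nondeterministic automata are first made deterministic, at exponential cost. We show that both expenses can be avoided. A nondeterministic max–min tree automaton with $m$ states and $R$ rules is stably encoded by a first-order logistic network with $\tilde O(m+\sqrt R)$ weights, although all its rules may apply at the same vertex. Here $\tilde O$ hides a polynomial in the rank, the bit length of the membership degrees and the logarithm of the automaton size. The weights have $\tilde O(\sqrt R)$ bits. With $p$-bit weights, where $p$ is at least polylogarithmic, $\tilde O(m+\sqrt R+R/p)$ weights suffice. For fixed rank and bit length, $R\ge5m$ and $p\le R$, this is optimal in the worst case up to logarithmic factors, even among stable networks of any fixed higher order. For fixed alphabet size, bit length and rank $r\ge2$, we also show that $\tilde O(m^{(r+1)/3})$ first-order neurons suffice, which is nearly linear for binary trees. With six or more symbols, this exponent is optimal for weights of at most exponential magnitude, whereas threshold neurons need exponent at least $(r+1)/2$.**

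***Index Terms*—Fuzzy tree automata, knowledge representation, network size, nondeterminism, recursive neural networks, weight precision.**

## I. Introduction

Neural networks that start from symbolic knowledge need a way of turning rules into weights. When the patterns are trees and the knowledge is imprecise, the rules are naturally those of a nondeterministic fuzzy tree automaton. Gori and Petrosino [14] showed that such an automaton can be injected into a sigmoid recursive network with stable dynamics. Their work extends results on fuzzy string automata [19] and deterministic tree automata [7].

The usefulness of an injection method depends on the size of the network it produces. The method of [14] first makes the automaton deterministic, which may require exponentially many states. Direct representations are known for fuzzy and probabilistic string automata [11], [22], and for trees one may likewise give each rule its own small subnetwork. These approaches still spend at least one weight per rule, and an automaton with $m$ states and rank $r$ can have $m^{r+1}$ rules for each symbol.

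Much more is known for deterministic automata. Their cost in threshold neurons is roughly the square root of the size of the transition table, both for strings [15] (see also [2]) and for trees [13]. Continuous neurons can also save weights, because one weight can hold many bits [3], [16]. Vardi, Yehudai, and Shamir [25] proved that a ReLU network memorizes $M$ separated points with about $\sqrt M$ weights, or about $M/p$ weights of $p\le\sqrt M$ bits. Other comparisons and size bounds for feedforward sigmoid networks appear in [9] and [17].

A deterministic transition is a single table lookup. A memorizing network performs it by selecting one of $\sqrt M$ long numbers and decoding it. Nondeterminism defeats this method: every state may be active, so every rule may have to be examined, and decoding them all costs as much as storing them separately. The economical evaluation of many conjunctions in [1] similarly relies on few inputs being active.

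In this paper we determine the cost of nondeterministic fuzzy automata, with no restriction on ambiguity or on the number of active states. The membership degrees have finitely many bits, and the bounds below omit the factors described in the abstract.

1) An automaton with $m$ states and $R$ rules needs only $m+\sqrt R+R/p$ first-order weights of $p$ bits, for $p$ at least polylogarithmic (Theorem 1). In the range of Corollary 1 this is optimal, and high-order connections do not improve it.
2) For fixed alphabet size, bit length and rank $r\ge2$, it needs only $m^{(r+1)/3}$ first-order neurons (Theorem 2). This is optimal for six or more symbols and weights of at most exponential magnitude (Corollary 2).

For instance, a binary automaton with $m^3$ rules fits into about $m^{3/2}$ weights, or into about $m$ neurons. Threshold networks need about $m^3$ weights and at least about $m^{3/2}$ neurons in the worst case. The savings are paid for in weight precision and in the number of layers at each vertex.

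The construction applies the rules without decoding them. We divide the rules into batches and let one arithmetic circuit evaluate a different batch modulo each of many primes. Only the results are decoded. Batching by the Chinese remainder theorem is borrowed from homomorphic encryption [21], and the same theorem is used in [10] to store a table in a network. The other borrowed tools are credited where they occur.

Section II recalls fuzzy tree automata. Section III gives the two encodings, and Section IV completes their proof by establishing stability. Section V contains the lower bounds, and Section VI lists some remaining questions.

## II. Fuzzy Tree Automata

### A. Basic Notions

Let $\Sigma$ be a ranked alphabet with $n$ symbols and maximum rank $r\ge1$. Membership degrees have $b$ bits. We write them as integers $0,\dots,K$, where $K=2^b-1$, so that $\rho$ stands for $\rho/K$.

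*Definition 1:* A *nondeterministic fuzzy frontier-to-root tree automaton* (NFFRTA) $\mathcal A$ has $m$ states, a final degree $\varphi(q)$ for each state, and $R\ge1$ rules $(a,q_1,\dots,q_k,q,\rho)$. Here $a$ is a symbol of rank $k$, the state $q$ is the *target*, and $\rho$ is the degree. The fuzzy state of a tree $t=a(t_1,\dots,t_k)$ is

$$x_t(q)=\max_{(a,q_1,\dots,q_k,q,\rho)}\min\{\rho,x_{t_1}(q_1),\dots,x_{t_k}(q_k)\},\tag{1}$$

where the maximum ranges over the rules with symbol $a$ and target $q$, and $\max\emptyset=0$. The *acceptance degree* is

$$\mu_{\mathcal A}(t)=\max_q\min\{\varphi(q),x_t(q)\}.\tag{2}$$

Rounding down commutes with max and min. An automaton with arbitrary degrees in $[0,1]$ is therefore represented in this form with error at most $1/K$ on every tree.

We pad every rule to $r$ children with a nil state $\bot$, whose degree is always $K$. Equation (1) then defines the *transition* $(a,x^1,\dots,x^r)\mapsto z$ from the fuzzy states of the children to that of their parent.

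Logarithms have base 2. The notation $\tilde O$ hides a factor $(2rb\log(2mnR))^{C}$ for an absolute constant $C$. Where a parameter is declared fixed, constants may also depend on it.

### B. The Cost of Determinization

The following standard example will be used again in Section V.

*Example 1:* Take a leaf symbol $e$, unary symbols $u_0,u_1$, and states $0,\dots,m-1$, where $m\ge4$. The rules are

$$e\to0,\qquad u_i(0)\to0,\qquad u_1(0)\to1,\qquad u_i(q)\to q+1\quad(1\le q<m-1).$$

These $2m$ rules have degree 1. State $m-1$ has final degree 1, and the others have final degree 0. A tree is accepted exactly when its $(m-1)$th symbol from the root is $u_1$.

Consider the $2^{m-2}$ trees with $m-2$ unary symbols. If two of them differ at the $j$th symbol from the root, placing $m-1-j\ge1$ further symbols above them gives different acceptance degrees. Hence an equivalent deterministic automaton has at least $2^{m-2}$ states.

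## III. Encoding of Fuzzy Tree Automata in First-Order Recursive Networks

### A. Recursive Networks and Integer Circuits

*Definition 2:* A *recursive network* places a copy of one acyclic network, the *cell*, at every vertex of the input tree. The cell has $N$ neurons, of which $\nu$ are designated as *state neurons*. Its inputs are the binary code of the vertex symbol and the state signals of the children. An absent child supplies zeros.

Each neuron applies $\sigma(u)=1/(1+e^{-u})$ to a bias plus a weighted sum of products of at most $d$ signals. These signals are inputs or outputs of earlier neurons, and $d$ is the *order*. The output of the cell is an affine function of its neurons. The output $Y_t$ of the network is that of the root cell.

We write $W$ for the number of weights, including all biases and output coefficients, so $N\le W$. The network has *precision* $p$ if every weight is a multiple of $2^{-p}$ of absolute value at most $2^p$.

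*Definition 3:* The network *encodes* $\mathcal A$ if $|Y_t-\mu_{\mathcal A}(t)|\le1/4$ for every tree $t$. The encoding is *stable* if there are codes $c(t)\in\{0,1\}^\nu$ with the following property. Suppose that $t=a(t_1,\dots,t_k)$ and that the cell receives $a$ together with signals within $1/4$ of $c(t_1),\dots,c(t_k)$, coordinatewise. Then its state signals are within $1/8$ of $c(t)$, and its output is within $1/4$ of $\mu_{\mathcal A}(t)$.

Rounding $Y_t$ thus gives the exact acceptance degree. As in [14], stability keeps low and high state signals apart at every depth. By induction, it does so even if an error of up to $1/8$ is added to every state signal.

We design the cell in exact arithmetic and introduce the sigmoids afterward.

*Definition 4:* An *integer circuit* is an acyclic circuit with $0/1$ input gates and three other kinds of gates:

- *affine gates*, of any fan-in, with integer coefficients and bias;
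- *product gates*, of fan-in two;
- *step gates*, which map $u$ to $\mathrm{st}(u)=1$ if $u\ge1$ and to $0$ otherwise.

Its *size* is the number of gates plus the number of edges. It has *length* $P\ge1$ if all coefficients, and all gate values on all inputs, have absolute value at most $2^P$. It has *span* $D\ge1$ if every path consisting of affine and product gates has at most $D$ gates.

An AND, OR, or NOT gate is an affine gate followed by a step gate. The next lemma is proved in Section IV.

*Lemma 1:* Suppose that an integer circuit with $g$ gates, size $w$, length $P$, and span $D$ computes the transition of $\mathcal A$ in binary, with step gates as outputs. Then $\mathcal A$ has a stable first-order encoding with $mb$ state neurons, $O(g)$ neurons, $O(w)$ weights, and precision $O(D(P+\log w)+b)$.

### B. Evaluating Many Circuits at Once

*Example 2:* Suppose that two rules require the products $x_1y_2$ and $x_2y_1$. The integer

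$$Z=(10x_1+6x_2)(6y_1+10y_2)$$

is congruent to $x_1y_2$ modulo 3 and to $x_2y_1$ modulo 5. One multiplication therefore evaluates both rules, although their operands differ.

To use this on a large scale, we must recover all the residues at a cost nearly linear in the number of bits of $Z$. We combine long division with the remainder tree of [6].

*Lemma 2:* Let $\pi_1,\dots,\pi_L$ be distinct primes with product $\Pi\le2^P$, where $P\ge2$. From a gate with value $0\le Z<2^P$, all the bits $\mathrm{st}(Z\bmod\pi_\ell)$ can be computed with size $O(P\log^2P)$, length $O(P)$, and span $O(\log^2P)$.

*Proof:* Let $Q$ be a positive integer constant, let $k\ge2$ be a power of two, and suppose that $0\le Z<2^kQ$. The bits of $\lfloor Z/Q\rfloor$ are

$$\beta_j=\mathrm{st}\Big(Z-Q\sum_{i>j}2^i\beta_i-2^jQ+1\Big),\qquad j=k-1,\dots,0.\tag{3}$$

Use a binary tree of affine gates to form $\sum_{i\in I}2^i\beta_i$ for every dyadic interval $I\subseteq\{0,\dots,k-1\}$. The sum in (3) is a sum of at most $\log k$ of these values, all involving only indices above $j$. Thus the circuit is acyclic. It computes $Z\bmod Q=Z-Q\sum_i2^i\beta_i$ with size $O(k\log k)$ and span $O(\log k)$.

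First reduce $Z$ modulo $\Pi$, with $k=O(P)$. Then arrange the primes at the leaves of a balanced binary tree. At a node whose two subtrees have products $Q$ and $Q'$, reduce the residue modulo $QQ'$ to its residues modulo $Q$ and $Q'$. These reductions need $k=O(\log Q')$ and $k=O(\log Q)$, respectively. On each level the values of $k$ add up to $O(P)$, and there are $O(\log P)$ levels. All numbers have $O(P)$ bits. A step gate at each leaf completes the circuit. ∎

A *template* is a circuit without step gates whose affine coefficients and biases are left unspecified. An *instance* assigns integers to them. An input or a constant has *formal degree* 1. The formal degree of any other affine gate is one more than the largest among its operands, and that of a product gate is the sum over its two operands. The formal degree of the template is the largest of these numbers.

*Lemma 3:* Let a template have size $w$, formal degree $\delta$, and $E$ outputs. Suppose that $L$ instances are given whose outputs lie in $\{0,\dots,V\}$ on every $0/1$ input, where $V\ge1$. Then an integer circuit computes the $EL$ bits that tell which outputs of which instances are nonzero. It consists of one instance of the template and a further part of size $O(EP\log^2P)$, where

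$$P=O(\delta L\log(2wLV)).$$

Its length is $O(P)$ and its span is $O(\delta+\log^2P)$.

*Proof:* Let $\pi_1,\dots,\pi_L$ be the first $L$ primes above $V$. Their product satisfies $\log\Pi=O(L\log(V+L))$. By the Chinese remainder theorem, each coefficient and bias can be chosen in $[0,\Pi)$ so that, for every $\ell$, it agrees modulo $\pi_\ell$ with its value in instance $\ell$.

By induction over the gates, each gate of this combined instance agrees modulo $\pi_\ell$ with the same gate of instance $\ell$. Since $\pi_\ell>V$, the residue of an output is exactly its value in instance $\ell$.

A second induction shows that a gate of formal degree $j$ takes values in $[0,(w\Pi)^j]$. Formal degrees increase strictly along edges, so every path has at most $\delta$ gates. Apply Lemma 2 to each output, with $P=\lceil\delta\log(w\Pi)\rceil+1$. ∎

Different batches of rules read different states, but they must share one template. We therefore put the choice of operands into the coefficients, using a generalized connection network [23].

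*Lemma 4:* For all $k,B\ge1$, there is a template of size $O((k+B)\log(k+B))$ and formal degree $O(\log(k+B))$ with the following property. For every map $f:\{1,\dots,B\}\to\{1,\dots,k\}$, some instance computes

$$(x_1,\dots,x_k)\mapsto(x_{f(1)},\dots,x_{f(B)}).$$

Another template with the same bounds has an instance computing the transposed map $y\mapsto\big(\sum_{s:f(s)=j}y_s\big)_{j\le k}$.

*Proof:* Pad with zeros to $2^\lambda$ lines, where $2^\lambda$ is the least power of two that is at least $k+B$. A Beneš network [5] realizes any permutation of these lines with $2\lambda-1$ stages of $2\times2$ switches. Each switch is a pair of affine gates with $0/1$ coefficients.

Reserve disjoint intervals of lines, of lengths $|f^{-1}(j)|$. A first Beneš network moves each required $x_j$ to the start of its interval. Next, in stage $i=0,\dots,\lambda-1$, each line can keep its value or copy the line $2^i$ places before it. It copies when its offset within its interval lies in $[2^i,2^{i+1})$. After these stages, each interval is filled with its $x_j$. A second Beneš network puts the copies in order.

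Each matrix entry of a linear circuit is a sum, over paths, of products of coefficients. Reversing the edges therefore gives the transposed map. ∎

### C. Encoding With Few Weights

We compute the transition by a simultaneous binary search for all the values $z(q)$. Given trial degrees $\theta(q)$, say that a rule $(a',q_1,\dots,q_r,q,\rho)$ *fires* if

$$a'=a,\qquad \rho\ge\theta(q),\qquad x^j(q_j)\ge\theta(q)\quad(j=1,\dots,r).\tag{4}$$

For $\theta(q)\ge1$, we have $z(q)\ge\theta(q)$ exactly when some rule with target $q$ fires. Fix an integer $1\le L\le R$. The construction has four steps.

*1) Batches:* Sort the rules by target, and put $B=\lceil R/L\rceil$ and $E=\lceil m/L\rceil$. Cut the list after every $B$th rule, and also after the last rule of every $E$th target. This gives at most $2L$ nonempty batches. Each has at most $B$ rules and at most $E$ targets.

*2) A common template:* The inputs are the bits of $a,x^1,\dots,x^r$, and $\theta$. The template has $B$ slots, one for each rule of a batch. We use $(r+1)b$ copies of Lemma 4 to deliver to each slot the bits of the values $x^j(q_j)$ and $\theta(q)$ that its rule needs. The bits of $a'$ and $\rho$ are constant gates.

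To compare two $b$-bit numbers $u$ and $v$, begin at the least significant bit and compute

$$\gamma_0=1,\qquad \gamma_{i+1}=u_i(1-v_i)+\big(1-(u_i-v_i)^2\big)\gamma_i .$$

Then $\gamma_b$ is the indicator of $u\ge v$. The indicator of $a=a'$ is $\prod_i(1-(a_i-a_i')^2)$. Each slot multiplies the $r+2$ indicators in (4), together with a constant that is zero for an unused slot and one otherwise. The transposed template of Lemma 4 adds the slot values by target.

The template has size $\tilde O(m+B)$, formal degree $\tilde O(1)$, and $E$ outputs. The instance belonging to a batch outputs the numbers of its firing rules for each of its targets. These numbers lie in $\{0,\dots,B\}$.

*3) All batches at once:* Apply Lemma 3, for which $P=\tilde O(L)$. Decoding costs $\tilde O(EL)=\tilde O(m+L)$. For each target, take the OR of the bits belonging to it, at a further total cost of $O(m+EL)$. We obtain a circuit of size $\tilde O(m+R/L+L)$ that decides, for every $q$, whether a rule with target $q$ fires.

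*4) Binary search:* Use $b$ copies of this circuit, for $i=b-1,\dots,0$. In copy $i$, let $\theta(q)$ consist of the bits of $z(q)$ already found, followed by a one in position $i$ and then zeros. The answer for $q$ is bit $i$ of $z(q)$.

The copies communicate through step gates, so the whole circuit has length $\tilde O(L)$ and span $\tilde O(1)$. Lemma 1 now gives the first main result.

*Theorem 1:* For every integer $1\le L\le R$, an NFFRTA with $m$ states, $R$ rules, and $b$-bit degrees has a stable first-order encoding with

$$\tilde O(m+R/L+L)$$

weights and precision $\tilde O(L)$. In particular, $\tilde O(m+\sqrt R)$ weights of precision $\tilde O(\sqrt R)$ suffice.

The injected degrees can still be revised individually. The degree of a rule enters only through $b$ constant gates in each of the $b$ copies, so changing it alters at most $b^2$ biases.

### D. Encoding With Few Neurons

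Now fix $r\ge2$. An affine gate costs one neuron whatever its fan-in, so a template with $O(G)$ gates can hold $G^2$ rules. We shall combine about $G$ instances of such a template.

Treat each symbol $a$ and each level $\theta\in\{1,\dots,K\}$ separately. Let $X^j(q)$ be the indicator of $x^j(q)\ge\theta$. Let $T(q;q_1,\dots,q_r)$ indicate the presence of a rule $(a,q_1,\dots,q_r,q,\rho)$ with $\rho\ge\theta$. At a vertex labeled $a$, we have $z(q)\ge\theta$ exactly when

$$\sum_{q_1,\dots,q_r}T(q;q_1,\dots,q_r)\,X^1(q_1)\cdots X^r(q_r)\ne0.\tag{5}$$

Computing all the $X^j$, selecting the actual symbol, and converting the answers to binary take $\tilde O(nKm)$ Boolean gates. It remains to decide (5) for all $q$ with $\tilde O(m^{(r+1)/3})$ gates.

*Case 1: $r\ne3$.* Put $\bar m=m+1$ and $G=\lceil\bar m^{(r+1)/3}\rceil$. Split each tuple $(q_1,\dots,q_r)$ into a left part with $\lceil r/2\rceil$ entries and a right part with $\lfloor r/2\rfloor$ entries. Since $\lfloor r/2\rfloor\ge(r+1)/3$, there are at least $G$ possible parts of each kind. Divide the parts of each kind into as few groups of at most $G$ as possible.

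There is one instance for each choice of a target, a left group, and a right group. Their number is at most $4\bar m^{r+1}/G^2\le4G$. An instance computes its portion of (5), which has the form

$$\sum_{\alpha\le G}U_\alpha\sum_{\beta\le G}C_{\alpha\beta}V_\beta .\tag{6}$$

Here $C_{\alpha\beta}\in\{0,1\}$, and $U_\alpha,V_\beta$ are products of input bits. Each factor is selected by one affine gate connected to all inputs. The template therefore has $O(G)$ gates and constant formal degree, and its output lies in $\{0,\dots,G^2\}$. Lemma 3, followed by an OR for each target, decides (5) with $\tilde O(G)$ gates.

*Case 2: $r=3$.* There are now too few right parts for the preceding division. Instead we use the fact that one firing rule per target is enough, together with a sampling argument in the manner of Clarkson [8].

Pad the states, including $\bot$, to a set of $\tau^3$ indices, where $\tau\ge2$ and $\tau=O(m^{1/3})$. We must find the nonzero rows of the nonnegative matrix

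$$A(i,j)=X^1(j)\sum_{k,l}T(i;j,k,l)X^2(k)X^3(l).$$

Divide $A$ into $\tau^4$ blocks, each with $\tau$ rows and $\tau$ columns. We maintain a set $F$ of rows known to be nonzero, initially empty. A block is *live* if it has a nonzero entry in a row outside $F$.

Fix $O(\tau^3\log\tau)$ lists of $\tau$ blocks each, to be chosen below. One round does the following.

1) Determine the live blocks.
2) Select the first live block on each list, if there is one.
3) Add to $F$ every row in which a selected block has a nonzero entry.

We first show that a round costs $\tilde O(\tau^4)$ gates. Both of its arithmetic computations have the form

$$\sum_{\alpha\le\tau,\ k}\ \sum_{\beta\le\tau,\ l}\big(u_\alpha X^2(k)\big)\,C_{\alpha k,\beta l}\,\big(v_\beta X^3(l)\big),\tag{7}$$

which, like (6), has a template with $O(\tau^4)$ noninput gates.

Step 1 uses one instance per block. For a block with rows $i_\alpha$ and columns $j_\beta$, let $u_\alpha$ indicate $i_\alpha\notin F$, and put $v_\beta=X^1(j_\beta)$ and $C_{\alpha k,\beta l}=T(i_\alpha;j_\beta,k,l)$. Then (7) is nonzero exactly when the block is live. Step 2 takes $O(\tau)$ Boolean gates per list.

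Step 3 uses one instance for each list and each $\gamma\le\tau$. Let $i_\alpha$ be the $\gamma$th row, and $j_{\alpha\beta}$ the $\beta$th column, of the $\alpha$th block on the list. Let $u_\alpha$ indicate that position $\alpha$ was selected, and put

$$v_\beta=\sum_\alpha u_\alpha X^1(j_{\alpha\beta}),\qquad C_{\alpha k,\beta l}=T(i_\alpha;j_{\alpha\beta},k,l).$$

Forming the $v_\beta$ adds $O(\tau^2)$ gates to the template. Now (7) is the sum of the $\gamma$th row of the selected block, or zero if none was selected.

In both computations there are $\tilde O(\tau^4)$ instances of constant formal degree. Their outputs are nonnegative and polynomially bounded on all $0/1$ inputs. Lemma 3 therefore applies at a cost of $\tilde O(\tau^4)$ gates.

Step 3 produces $\tilde O(\tau^4)$ records, each consisting of a row index and a bit. Each bit of the index is an OR of selection bits. To update $F$, add a marker record for every row and sort so that it immediately follows the positive records of that row. Let each marker inspect its predecessor, and then sort the markers into place. Sorting networks [4] do this with $\tilde O(\tau^4)$ Boolean gates.

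We now choose the lists so that every round at least halves the number of live blocks. Let $\Lambda\supseteq\Lambda'$ be the live sets for some input and some row sets $F\subseteq F'$. Put $\lambda=|\Lambda|$ and $\lambda^*=\min\{\lambda,\tau^3\}$. For given $\lambda$, the number of such pairs is at most $(2\tau^4)^\lambda$. It is also at most $2^{5\tau^3}$, since a pair is determined by $X^1,X^2,X^3,F,F'$. Hence it is at most $\tau^{5\lambda^*}$.

Draw all list entries independently and uniformly, and fix a pair with $|\Lambda'|>\lambda/2$. A list meets $\Lambda$ with probability at least $1-e^{-\lambda/\tau^3}\ge\lambda^*/(2\tau^3)$. Given that it does, its first member in $\Lambda$ is uniform on $\Lambda$. That member thus exists and lies in $\Lambda'$ with probability at least $\lambda^*/(4\tau^3)$.

With $\lceil40\tau^3\ln\tau\rceil$ lists, the probability that this happens for none of them is at most $\tau^{-10\lambda^*}$. Summing over all pairs and all $1\le\lambda\le\tau^4$ gives at most $1/\tau<1$. We can therefore fix lists for which it happens for every such pair.

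In an actual round, each selected block ceases to be live. With these lists, it follows that at most half of the live blocks survive. After $O(\log\tau)$ rounds none remains, and $F$ is exactly the set of nonzero rows.

In both cases the circuit has length $\tilde O(m^{(r+1)/3})$ and span $\tilde O(1)$. Lemma 1 gives the second main result.

*Theorem 2:* Fix $r\ge2$. An NFFRTA of maximum rank $r$ with $m$ states, $n$ symbols, and degrees in $\{0,\dots,K\}$ has a stable first-order encoding with $\tilde O(nK\,m^{(r+1)/3})$ neurons and precision $\tilde O(m^{(r+1)/3})$.

## IV. Network Stability Analysis

This section proves Lemma 1. Step gates are realized in the saturation regions of the sigmoid. Arithmetic is realized by its Taylor expansion, a standard device [9], [16], [18]. The saturated neurons remove the errors of the arithmetic before these can reach the next vertex.

*Proof of Lemma 1:* Append $O(mb)$ Boolean gates that compute the bits of (2) from $z$. Since $g\ge mb$, this changes the parameters by at most constant factors. Put $\Gamma=w2^{P+2}$, and let $h$ be a small power of two.

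We represent each gate by a fixed affine combination of at most four neurons. In the following formulas, $y$ and $y'$ are computed from the representations of earlier gates.

- An input gate or step gate with operand $y$ is represented by $\sigma((y-1/2)/h)$. If $y$ is within $1/4$ of the correct integer, the error is at most $e^{-1/(4h)}\le4h$.
- An affine gate whose affine form evaluates to $y$ is represented by
$$\frac4h\Big(\sigma(hy)-\frac12\Big)=y+O(h^2|y|^3).$$
- For a product gate, put
$$S(y)=\sigma(1+hy)+\sigma(1-hy)=2\sigma(1)+\sigma''(1)h^2y^2+O(h^4y^4).$$
Since $\sigma''(1)\ne0$, there is a multiple $\kappa$ of $h$ within $h$ of $1/\sigma''(1)$. The product $yy'$ is represented by
$$\frac{\kappa}{4h^2}\big(S(y+y')-S(y-y')\big).$$

As long as $|y|,|y'|\le\Gamma/2$, each formula contributes an error of at most $\eta=c_0h\Gamma^4$, where $c_0\ge4$ is an absolute constant. If the operands of an affine or product gate have errors at most $\epsilon\le1$, these change its exact value by at most $\Gamma\epsilon$.

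Choose the largest $h$ for which

$$(2\Gamma)^D\eta\le2^{-b-3}.\tag{8}$$

We claim that input and step gates have error at most $\eta$. We also claim that an affine or product gate has error at most $(2\Gamma)^j\eta$, where $j$ is the largest number of gates on a path of affine and product gates ending there.

Proceed in topological order. At an affine or product gate, the inherited error is at most $\Gamma(2\Gamma)^{j-1}\eta<1$. Its arguments are therefore bounded by $2^P+1\le\Gamma/2$, and its total error is at most $\Gamma(2\Gamma)^{j-1}\eta+\eta\le(2\Gamma)^j\eta$. At a step gate, (8) puts the operand within $1/4$ of its integer value, so the error returns to at most $\eta$. The same holds at an input gate whose signal is within $1/4$ of a bit. This proves the claims.

Let $c(t)$ be the binary expansion of $x_t$, and let the state neurons be those representing the bits of $z$. Their errors are below $1/8$. Let the output be the sum of the $b$ neurons representing (2), with weights $1,2,\dots,2^{b-1}$. By (8), its error is at most $1/8$. The encoding is therefore stable.

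Finally, substitute each representation into the neurons that use it. Every edge becomes at most 16 weights. Every weight is a dyadic rational with $O(\log(1/h))=O(D(P+\log w)+b)$ bits. ∎

The tolerance of $1/8$ concerns the state signals passed between vertices. The arithmetic inside a cell relies on the stated precision.

## V. Lower Bounds on Network Size

Throughout this section the rank $r$ and the order $d$ are fixed. We begin with the number of state neurons.

*Lemma 5:* Every stable encoding of the automaton of Example 1 has at least $m-2$ state neurons.

*Proof:* Suppose that $c(t)=c(t')$. Feed this code and the symbol $u_i$ to the cell. Definition 3 gives $c(u_i(t))=c(u_i(t'))$ and $\mu_{\mathcal A}(u_i(t))=\mu_{\mathcal A}(u_i(t'))$. By induction, no nonempty sequence of unary symbols placed above $t$ and $t'$ distinguishes them. The $2^{m-2}$ trees of Example 1 must therefore have different codes. ∎

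The other bounds count automata. Let $m=2^\lambda\ge4$ and $M\ge m$. Take states $0,\dots,m-1$, a leaf symbol $e$, unary symbols $u_0,u_1,v_0,v_1$, and $\lceil M/m^{r+1}\rceil$ further symbols of rank $r$. Include the $3m+1$ rules

$$e\to0,\qquad u_i(q)\to(2q+i)\bmod m,\qquad v_i(2q+i)\to q,$$

where $q<m/2$ in the last family. Fix $M$ distinct candidate rules for the further symbols. Let $\mathcal F(m,M)$ consist of the $2^M$ automata obtained by adding a subset of the candidates. All rules have degree 1. State 0 has final degree 1, and the others have final degree 0.

Each candidate $f(q_1,\dots,q_r)\to q$ has a *test tree*. Below $f$, the $j$th branch writes the binary expansion of $q_j$ with $\lambda$ symbols $u_i$, so that only $q_j$ is active. Above $f$, a chain of $\lambda$ symbols $v_i$ reads the bits of $q$, least significant first. The acceptance degree is 1 if the candidate is present and 0 otherwise. All test trees have the same skeleton, with $s=(r+1)(\lambda+1)$ vertices.

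*Theorem 3:* Suppose that every member of $\mathcal F(m,M)$ is encoded, stably or not, by a network of order at most $d$ with at most $W$ weights and $N$ neurons.

1) If the networks have precision $p$, then $M=O(W(p+\log M))$.
2) If the weights are real numbers of absolute value at most $H\ge4$, then
$$M=O\big(WN\log m\,(\log M+\log\log H)\big).$$
3) If $\sigma$ is replaced by a threshold function and the weights are arbitrary reals, then $M=O(W\log m\log M)$.

*Proof:* We may assume $1\le N\le W\le M$. A wiring diagram specifies the state neurons and, for each weight, its neuron and at most $d$ source signals. There are $2^{O(W\log M)}$ diagrams. Together, the networks must produce all $2^M$ patterns of answers on the test trees.

For part 1, each diagram admits $2^{O(W(p+1))}$ assignments of weights, which proves the claim.

For part 2, we replace the sigmoid by a piecewise polynomial, in the spirit of [20], and count sign patterns as in [12]. Fix a diagram. On a test tree it unfolds into at most $U=sN$ neurons. For signals in $[-2,2]$, each neuron's argument and the output are $\Gamma$-Lipschitz in the maximum norm, where now $\Gamma=d2^dWH$.

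Put $\eta=\Gamma^{-U-1}/8$. Replacing $\sigma$ by a function uniformly within $\eta$ of it changes the $j$th neuron by at most $\Gamma^j\eta$. It changes the output by at most $1/8$, so comparison with $1/2$ still gives the correct answer.

Let $J=\ln(1/\eta)$. Use the constant 0 below $-J$, the constant 1 above $J$, and a polynomial in between. For the polynomial we use Bernstein's theorem [24, Th. 8.2]. It states that a function analytic and bounded by 1 inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho>1$ is within $2\varrho^{-k}/(\varrho-1)$ of a polynomial of degree $k$ on $[-1,1]$. Since $|\sigma(u)|\le1$ for $|\operatorname{Im}u|\le\pi/2$, this applies to $\sigma(Jx)$ with $\varrho=1+1/J$. Thus some $k=O(J^2)$ suffices, and

$$\log k=O(\log M+\log\log H).$$

Fix a test tree and assign one of the three pieces to each unfolded neuron. Every neuron's argument, and the output, becomes a polynomial in the weights of degree at most $\Delta=(2dk)^{U+1}$. Collect the arguments shifted by $\pm J$ and the output minus $1/2$, over all test trees and assignments. This gives at most $Z=M3^U(2U+1)$ polynomials. Their signs determine the correct pieces, one neuron at a time, and hence all the answers.

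By Warren's theorem [26], in the form given in [12], $Z\ge W$ polynomials of degree at most $\Delta$ in $W$ variables have at most $(8e\Delta Z/W)^W$ sign patterns, zeros included. Therefore

$$M\le O(W\log M)+W\log(8e\Delta Z)=O\big(WU(\log M+\log\log H)\big).$$

For part 3, fix a diagram and take the unfolded neurons in topological order. Once the earlier values on all test trees are fixed, a neuron with $k$ weights separates $M$ fixed points by a homogeneous halfspace in $\mathbb R^k$. It can do so in at most $(M+1)^k$ ways. The same holds for the comparison of the output with $1/2$. A diagram thus yields at most $(M+1)^{sW}$ patterns, which proves the claim. ∎

*Corollary 1:* Fix $r,b,d$, and let $m\ge4$ and $R\ge5m$. Consider the NFFRTAs with $b$-bit degrees, rank at most $r$, at most $m$ states, at most $R$ rules, and at most $R$ symbols. Let $W^*$ be the least number of weights with which each of them has a stable encoding of order at most $d$ and precision $p$. There is a constant $C$ such that, for $(\log R)^C\le p\le R$, the number $W^*$ equals

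$$m+\sqrt R+R/p$$

up to a factor polynomial in $\log R$.

*Proof:* For the upper bound, use Theorem 1 with $L=\min\{\lceil\sqrt R\rceil,\lfloor p/(\log R)^C\rfloor\}$.

Lemma 5 gives $W^*\ge m-2$. Let $m_0$ be the largest power of two not exceeding $m$, and put $M=R-3m_0-1\ge R/4$. Apply Theorem 3 to $\mathcal F(m_0,M)$. Part 1 gives the term $R/p$. Part 2, with $N\le W$ and $H=2^p$, gives the term $\sqrt R$. ∎

*Corollary 2:* Fix $r\ge2$, $b$, and $n\ge6$, and let $m$ be large. In the worst case over NFFRTAs with these parameters and $m$ states, a first-order logistic encoding with weights of absolute value at most $2^{m^r}$ needs $m^{(r+1)/3}$ neurons, and this many suffice, up to factors polynomial in $\log m$. A first-order threshold encoding needs $\Omega(m^{(r+1)/2}/\log m)$ neurons.

*Proof:* Theorem 2 gives the upper bound. For the lower bounds use $\mathcal F(m_0,m_0^{r+1})$, which has six symbols. A first-order cell has $W=O(N^2)$, so parts 2 and 3 of Theorem 3 give the two claims. ∎

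The lower bounds $\sqrt R$ and $m^{(r+1)/3}$ remain valid for real weights of unlimited precision, provided that $\log\log H$ is polylogarithmic. Part 2 of Theorem 3 also shows why two constructions are needed: the product $WN$ cannot fall much below the number of rules.

## VI. Conclusion

We have determined, up to logarithmic factors and in the ranges stated above, the number of weights and the number of first-order neurons needed to inject a nondeterministic fuzzy tree automaton into a recursive network. Apart from the memory for the fuzzy state, applying $R$ rules simultaneously takes no more weights than looking up one entry in a table of size $R$. A fixed higher order gives no further saving in weights beyond logarithmic factors.

Some questions remain open. Theorem 1 depends polynomially on the bit length of the degrees, while Theorem 2 depends linearly on the number of levels, and we do not know whether this difference is necessary. With polylogarithmic precision, a fixed alphabet, and fixed bit length, the number of neurons for binary trees lies between about $m^{3/2}$, by Theorem 3, and $m^2$, by using one neuron per pair of states. Finally, these results concern representation. They do not show that missing rules can be learned by gradient descent in a network of this size.
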